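\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\la}{\leftarrow}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Subquadratic Nearest-Neighbor Gossip on Geometric Random Graphs via Affine Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the simplest model of gossip, each sensor stores one real number, edges are activated by independent Poisson clocks, and the two ends of an active edge perform a fixed linear update. On a Geometric Random Graph of radius $c\sqrt{\log n/n}$, with $c$ a large constant, averaging by convex updates takes $\Omega(n^2/\log n)$ transmissions, however the clock rates are chosen. Faster algorithms have relied on extra state or on multi-hop communication. We show that neither is necessary. With suitable rates and {\it non-convex affine} coefficients, chosen once from the positions of the sensors, $n^{3/2+o(1)}\log\frac{1}{\epsilon\delta}$ transmissions give relative error $\epsilon$ with probability $1-\delta$. A mean-square analysis cannot see this gain: for every fixed $p>1$, contracting the $p$-th moment of the error costs $n^2/\mathrm{polylog}\,n$ in the same model. We also consider partners found by random walks. On any connected graph, a rule that is the same at all nodes, and depends only on $n$ and on the maximum hitting time $H$ of the walk, averages in $Hn^{o(1)}\log\frac1{\epsilon\delta}$ steps. Rules of this kind need $H/2$ steps when $\epsilon<1/n$ and $\delta\le1/2$.
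\end{abstract}

\section{Introduction}

Distributed averaging is a basic task in sensor networks. Each sensor starts with a number, and all of them must approach the mean while making few radio transmissions. The usual model of the network is the Geometric Random Graph $G(n,r)$, whose nodes are $n$ independent uniform points of the unit square, two nodes being adjacent when their distance is at most $r$.

The appeal of pairwise gossip is that it asks very little of a sensor. The sensor holds one number, talks to one neighbor at a time, and keeps no record of what has happened. The price has been understood to be a nearly quadratic number of transmissions. We show that a polynomial part of this price is due only to the convexity of the updates.

\subsection{Related Work}

In this subsection $r=\Theta(\sqrt{\log n/n})$, and we suppress the dependence on the accuracy.

Boyd et al \cite{Boyd} analyzed gossip between neighbors. On $G(n,r)$ it uses $\Theta(n^2/\log n)$ transmissions, even with the best probabilities for choosing neighbors. Later algorithms improve on this by enlarging the model.

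One line of work adds routing. The Geographic Gossip of Dimakis et al \cite{DSW} pairs distant nodes and uses $\tilde O(n^{3/2})$ transmissions. Narayanan \cite{Nar} reduced this to $n^{1+o(1)}$. His idea, on which we build, is that a single exchange with a coefficient proportional to $m$ can average two well-mixed groups of $m$ nodes. His algorithm also uses geographic routing, counters, and a hierarchy of sensors that switch others on and off. He asked whether affine combinations allow an efficient algorithm that is completely decentralized. B\'en\'ezit et al \cite{BDTV} obtained $O(n)$ transmissions on the torus by averaging all the nodes of a route. Tsianos and Rabbat \cite{TR} obtained $O(n\log\log n)$ with a hierarchy that works in phases.

A second line adds state. Memory registers \cite{OCR,Even} and lifted Markov chains \cite{JSS} lead to about $n^{3/2}$ transmissions between neighbors. Saligrama and Alanyali \cite{SA} reach $\tilde O(n)$ without locations, using coalescing tokens and counters. Aggregation along a spanning tree takes $O(n)$. We know of no earlier bound $n^{2-\Omega(1)}$ for single-register pairwise updates on independently activated edges.

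Loizou and Richt\'arik \cite{LR} report experiments in which moderate over-relaxation helps gossip. Their updates are still convex. In optimization, independent random step sizes that are occasionally very long can improve the almost sure rate of gradient descent \cite{AP}.

\subsection{Our Contribution}

Our main result, Theorem~\ref{t:main}, is a protocol on $G(n,r)$, for $r=c\sqrt{\log n/n}$ and $c$ a large constant, that uses $n^{3/2+o(1)}\log\frac{1}{\epsilon\delta}$ transmissions. It is specified by one rate and one coefficient for each edge. There are no routed packets, counters, phases or additional registers. Thus the exponent of Geographic Gossip and of gossip with memory is available without either resource.

Theorem~\ref{t:lower} shows that the usual spectral and mean-square analyses cannot detect such a protocol. For every fixed $p>1$, convergence of the $p$-th moment needs $n^2/\mathrm{polylog}\,n$ transmissions, for all rates and all real coefficients. So the optimal cost of convergence in probability, which is how the averaging problem is normally posed, is polynomially smaller than the optimal cost of convergence in mean square.

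The rates in Theorem~\ref{t:main} are computed beforehand from the positions of the sensors, and are very unequal. The theorem bounds the total number of transmissions, and claims no gain in the load of the busiest sensor. We do not know whether $3/2$ is the best exponent.

Theorem~\ref{t:walk} treats the complementary setting, in which all sensors follow the same rule and know nothing about positions, but a packet may perform a random walk. It determines the optimal cost on every connected graph up to a factor $n^{o(1)}$, for inverse polynomial $\epsilon<1/n$ and $\delta$. On $G(n,r)$ this cost is $n^{1+o(1)}$. The exponent of \cite{Nar} therefore requires neither a hierarchy nor geography.

\section{Preliminaries}

Node $i$ holds a real number $x_i(t)$, and arithmetic is exact. An {\it exchange} between $i$ and $j$ with coefficient $\alpha\in\mathbb R$ is the simultaneous update
$$x_i\la x_i+\alpha(x_j-x_i),\qquad x_j\la x_j+\alpha(x_i-x_j).$$
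Its matrix is $I-\alpha\bb_{ij}\bb_{ij}^T$, where $\bb_{ij}=\e_i-\e_j$. Every linear update of two values that preserves sums and constants has this form. The exchange is convex if $\alpha\in[0,1]$. It averages the two values if $\alpha=\frac12$, and swaps them if $\alpha=1$.

\begin{defn}
A {\em neighbor protocol} assigns a rate $\lambda_e\ge0$ and a coefficient $\alpha_e$ to each edge $e$. The edges have independent Poisson clocks with these rates. When the clock of $e$ ticks, its ends make an exchange with coefficient $\alpha_e$, using two transmissions.
\end{defn}
The {\it cost} up to time $T$ is the expected number of transmissions, $2RT$, where $R=\sum_e\lambda_e$. The unit of time is immaterial. After rescaling, one may equally give each sensor a clock of rate $1$, and let it call a neighbor or stay silent with fixed probabilities.

For a connected graph, let $P$ be the lazy Metropolis matrix. Thus $P_{ij}=1/(2\max(\deg i,\deg j))$ for adjacent $i,j$, and the rest of each row is on the diagonal. It is symmetric, stochastic and positive semidefinite. Let $H$ be the largest expected hitting time of this walk between two nodes.

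\begin{defn}
A {\em walk protocol} is a finite list of triples $(\lambda_k,t_k,\alpha_k)$, common to all nodes. For each $k$, each node launches $t_k$-step walks with matrix $P$ at Poisson rate $\lambda_k$, independently of everything else. It makes an exchange with coefficient $\alpha_k$ with the endpoint of the walk. Such an exchange costs $2t_k$.
\end{defn}
Here the reply retraces the walk, so the route is remembered for the duration of one exchange. As in \cite{DSW,Nar}, exchanges are treated as instantaneous.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm or its operator norm, and
$$L:=\sqrt{\log n\,\log\log n},\qquad\mbox{so that } e^{O(L)}=n^{o(1)}.$$
Throughout, $n$ is sufficiently large and $r=c\sqrt{\log n/n}$, where $c$ is any sufficiently large constant. The abbreviation w.h.p.\ refers to the placement of the sensors, and means with probability $1-n^{-\Omega(1)}$.

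\subsection{Problem Statement}

Exchanges commute with adding a constant, so we may take $\x(0)$ to have mean zero. Let $\epsilon,\delta\in(0,\frac12]$. A protocol {\it $(\epsilon,\delta)$-averages at time $T$} if, for every such $\x(0)$, we have $\|\x(T)\|\le\epsilon\|\x(0)\|$ with probability at least $1-\delta$.

\begin{theorem}\label{t:main}
W.h.p., $G(n,r)$ has a neighbor protocol that, for all $\epsilon$ and $\delta$, $(\epsilon,\delta)$-averages at cost
$$n^{3/2}e^{O(L)}\log\frac1{\epsilon\delta}.$$
The protocol does not depend on $\epsilon$ or $\delta$, and one event of probability at least $1-\delta$ serves for all $\x(0)$.
\end{theorem}

\begin{theorem}\label{t:lower}
Fix $p>1$. W.h.p., every neighbor protocol on $G(n,r)$ such that
\begin{equation}\label{e:moment}
\E\|\x(T)\|^p\le 2^{-p}\|\x(0)\|^p\quad\mbox{for all $\x(0)$ of mean zero}
\end{equation}
has cost $\Omega\big(n^2/(\log n)^{p/(p-1)}\big)$ up to time $T$. Also, every convex neighbor protocol that $(\frac14,\frac18)$-averages has cost $\Omega(n^2/\log n)$.
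\end{theorem}

\begin{theorem}\label{t:walk}
Given $n$ and $\hat H$, there is a walk protocol that, on every connected $n$-node graph with $H\le\hat H$ and for all $\epsilon,\delta$, $(\epsilon,\delta)$-averages at cost $\hat He^{O(L)}\log\frac1{\epsilon\delta}$. Conversely, on every connected graph, a walk protocol that $(\epsilon,\delta)$-averages with $\epsilon<1/n$ has cost at least $H/2$.
\end{theorem}

\section{Overview of Algorithm}

This section is informal, and ignores factors $n^{o(1)}$.

Consider two well-mixed groups of $M$ sensors at a distance of $\ell$ hops. To average them by one large exchange, we must bring a sample of one group to the other, and take a large correction back. We lay a path, called a {\it wire}, from the first group to the second. All its edges swap, including the edge that attaches it to the first group. The values on the wire then perform random walks, and the value at the far end is a recent sample of the first group.

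One more edge, the {\it link}, joins the far end to the second group. It has rate about $1$ and coefficient about $M/2$. When it ticks, it corrects the total of the second group and leaves the opposite correction on the wire. This large number wanders until it enters the first group, where it is averaged away.

No sensor knows which values are samples and which carry corrections. If the link ticks while a correction sits at the far end, the correction is amplified by another factor of about $M$. We call this a {\it collision}. Swaps keep the correction on a single node, and this makes collisions unlikely. If the edges of the wire have rate about $a\ell$, a correction spends a total time of about $1/a$ at the far end. So each tick of the link leads to a collision with probability about $1/a$, and the wire costs $a\ell^2$ per unit time.

To control the expected error we would need $a\ge M$, and this would bring back the quadratic cost. To control the typical error, it is enough that $a$ exceed the number of link ticks in the network per unit time.

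We start from groups of $m$ sensors, which are mixed by ordinary gossip at total cost $nm$, and join them in a hierarchy. There are about $n/m$ links, so we take $a\approx n/m$. The squared lengths of the wires on one level add up to about $n$. The cost is therefore $nm+n^2/m$, which is $n^{3/2}$ when $m=\sqrt n$.

All levels run at once, so links will also read groups that are not yet mixed. We handle this by constructing, level by level, a Lyapunov function of $\ell_1$ type.

\section{Description of the Algorithm}

\subsection{Notation}

Put $B=\lceil e^L\rceil^2$. Let $K$ be the largest integer with $nB^{-K}\ge B\sqrt n$, and put
$$m_h=nB^{h-K},\quad a=9\sqrt n,\quad \Lambda=4\log(2B)+8,\quad\rho=250\Lambda,\quad\tau=Bm_0\log^3n .$$
Thus $B\sqrt n\le m_0<B^2\sqrt n$ and $K\le(\log n)/(4L)$.

The unit square has level $K$. A square of level $h\ge1$ is divided into $B$ equal squares of level $h-1$. They are numbered $0,\dots,B-1$, with number $0$ at the lower left. Squares of level $0$ are called {\it leaves}. The {\it corner leaf} of a square is its lower left leaf.

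Each leaf is divided into $k\times k$ {\it cells}, where $k=\lceil\sqrt5/(rB^{K/2})\rceil$. Sensors in the same cell, or in cells sharing a side, are adjacent. The expected number of sensors in a cell is $\omega=m_0/k^2=(1-o(1))\frac{c^2}{5}\log n$. In particular $k>B$. By the Chernoff bound, w.h.p.\ every cell contains between $0.9\omega$ and $1.1\omega$ sensors. We assume this from now on.

Choose a representative sensor in each cell. For $1\le j<B$, the $j$-th {\it terminal} of a square is the representative of cell $(j,j)$ of its corner leaf.

A square of level $h\ge1$ has $B-1$ wires. Wire $j$ starts in the cell of the $j$-th terminal of subsquare $j$. It runs horizontally and then vertically to the cell of the $j$-th terminal of subsquare $0$. It takes one sensor from each cell on the way, and we call these sensors $v_1,\dots,v_\ell$.

The row and the column used by wire $j$ have index $j$ modulo $k$. So a cell meets at most two wires per level, and at most $2K=o(\omega)$ in all. We can therefore choose the wires disjoint from each other and from the representatives. A wire of level $h$ has
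\begin{equation}\label{e:length}
\ell^2\le4k^2B^h=4m_h/\omega\le m_h.
\end{equation}

\subsection{The Protocol}

To each square we associate a {\it unit}, which is a set of sensors with a neighbor protocol on it. The {\it mass} of a unit is its number of sensors.

\medskip\noindent{\bf Level $0$.} The unit consists of the sensors of the leaf that are on no wire. Join the representatives into a $k\times k$ grid, and join every other sensor of the unit to the representative of its cell. These edges have coefficient $\frac12$ and rate $\tau$.

\medskip\noindent{\bf Level $h\ge1$.} Start with the units $0,\dots,B-1$ of the subsquares.
\begin{enumerate}
\item {\it Extend} each unit $j\ge1$ by wire $j$, as follows. Multiply the rates of the unit by $4$. Join its $j$-th terminal to $v_1$ by the {\it entry edge}, of coefficient $1$ and rate $a$. Give each edge $v_iv_{i+1}$ coefficient $1$ and rate $a\ell$. Then multiply all rates of the extended unit by $8$.
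\item {\it Join} the $B$ units, as follows. Multiply the rates of the extended units by $\rho^2$, and those of unit $0$ by $B\rho^2$. For each $j\ge1$, add a link between the last sensor of wire $j$ and the $j$-th terminal of unit $0$. Each link has rate $\rho$, and its coefficient is half the smallest mass among the $B$ units being joined.
\end{enumerate}

The unit of level $K$ contains all the sensors, and its protocol is our algorithm. Edges not mentioned have rate $0$.

\begin{observation}\label{o:mass}
A unit of level $h$, extended or not, has mass $M\in[0.8m_h,1.2m_h]$. Whenever a unit of mass $M$ is extended, $9\ell\le a\le M$.
\end{observation}
Indeed, the unit contains all sensors of its square except at most $2K$ per cell. By (\ref{e:length}), extension adds at most $\sqrt{Bm_h}=o(m_h)$ sensors. The second statement follows from $\ell\le\sqrt n$ and $m_0\ge B\sqrt n$.

\section{Analyzing the Number of Transmissions}

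Let $R_h$ be the largest total rate of a unit of level $h$. We also need a quantity that measures the frequency of collisions. In a unit of level $h$, sum over all wires the ratio
$$(\mbox{rate of the link})^2/(\mbox{rate of the entry edge}),$$
and let $F_h$ be the largest such sum. Both quantities scale linearly when all rates are multiplied by a constant.

A leaf unit of mass $M$ has at most $2M$ edges, so $R_0\le3m_0\tau$. Also $F_0=0$. Before any multiplication, the total rate of a wire and its entry edge is at most $a\ell^2\le am_h$. With $\Theta=33\rho^2$, the construction gives
\begin{align*}
R_h&\le B\rho^2R_{h-1}+B\rho^2(32R_{h-1}+8am_h)+B\rho\ \le\ B\Theta\,(R_{h-1}+am_h),\\
F_h&\le 33B\rho^2F_{h-1}+B\frac{\rho^2}{8\rho^2a}\ \le\ B\Theta\,(F_{h-1}+1/a).
\end{align*}
Since $\Theta=O(L^2)\le\log^2n$, we have $\Theta^K\le e^{L/2}$. We also have $B^{K-h}m_h=n$ and $B^K\le\sqrt n/B$. Unrolling the recurrences,
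\begin{align}
R:=R_K&\le\Theta^K(3n\tau+KBan)=n^{3/2}e^{O(L)},\label{e:R}\\
F:=F_K&\le2\Theta^KB^K/a\le\Theta^K/B\le e^{-L}.\label{e:F}
\end{align}
To prove Theorem~\ref{t:main}, it remains to show that time $O(\log^2n\,\log\frac1{\epsilon\delta})$ suffices.

\section{Proof of Correctness}

\subsection{Samples and corrections}

For the analysis only, we split the value of a wire sensor $v_i$ as $y_i+g_i$. We call $y_i$ the {\it sample} and $g_i$ the {\it correction}. Initially $g_i=0$. The two parts evolve as follows.
\begin{itemize}
\item The edge $v_iv_{i+1}$ swaps the pairs $(y_i,g_i)$ and $(y_{i+1},g_{i+1})$.
\item The entry edge at the terminal $z$ performs $(x_z,y_1,g_1)\la(y_1+g_1,x_z,0)$.
\item The link to the terminal $z'$ subtracts $q=\alpha(x_{z'}-y_\ell-g_\ell)$ from $x_{z'}$, and adds $q$ to $g_\ell$.
\end{itemize}
This describes the protocol exactly. The {\it ideal process} has the same rules, except that links use $q=\alpha(x_{z'}-y_\ell)$.

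In this section and in Lemmas~\ref{l:leaf}--\ref{l:join}, the state $\x$ of a unit lists all these coordinates. The vector $\one$ has all corrections equal to $0$ and all other coordinates equal to $1$. For a unit of mass $M$, the mean $\mu(\x)$ is the sum of all coordinates divided by $M$. In both processes, every update of the unit fixes $\one$ and preserves $\mu$.

For a process that applies linear maps $A_e$ at rates $\lambda_e$, write
$$\G f(\x)=\sum_e\lambda_e\big(f(A_e\x)-f(\x)\big).$$
There are finitely many clocks, so all moments are finite at finite times. Hence $\frac{d}{dt}\E f=\E\,\G f$ for all the functions used below.

\subsection{Convergence of the ideal process}

A unit interacts with the rest of the network through {\it ports}. A port consists of a coordinate $o(\x)$ that is read, and a basis vector $\uu$ along which the state is changed. The ports of an unextended unit are its terminals $z$, with $o(\x)=x_z$ and $\uu=\e_z$. An extended unit has one port. For it, $o(\x)=y_\ell$ and $\uu$ is the basis vector of $g_\ell$, on the wire just added. Put
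$$D(\x)=M\max_{\rm ports}|o(\x)-\mu(\x)|.$$

\begin{defn}
Let $\Gamma\ge1$. A {\em $\Gamma$-certificate} for a unit is a seminorm $V$ such that
\begin{itemize}
\item[\rm(C1)] $\Gamma^{-1}\|\x-\mu\one\|_1\le V(\x)\le\Gamma\|\x-\mu\one\|_1$;
\item[\rm(C2)] $\G V\le-V-D$ for the ideal process of the unit;
\item[\rm(C3)] $V(\uu)\le1$ at every port.
\end{itemize}
\end{defn}
By (C1), $V$ is unchanged when a multiple of $\one$ is added to $\x$. The term $D$ in (C2) pays for the errors made by reading a unit before it has mixed. Condition (C3) bounds the disturbance caused by writing to it.

Effective resistances in a $k\times k$ grid of unit resistors are $O(\log k)$. Indeed, the normalized cosine eigenvectors of its Laplacian have entries at most $2/k$ in absolute value, and eigenvalues at least $4(i^2+j^2)/k^2$. So the diagonal of the pseudoinverse is $O(\log k)$. Attaching the other sensors of a leaf adds at most $2$ to a resistance.

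Lemma~\ref{l:leaf} of the Appendix therefore gives each leaf unit an $n^{O(1)}$-certificate. By Observation~\ref{o:mass} and Lemmas~\ref{l:extend} and~\ref{l:join}, extending and joining preserve the existence of a certificate, and each multiplies $\Gamma$ by at most $8n$. So the whole network has a $\Gamma$-certificate $V$ with $\log\Gamma=O(\log^2n)$.

\subsection{Collisions}

We place {\it marks} on the wires. Initially there are none. A tick of the link marks $v_\ell$. Swaps inside the wire move marks along with values. A tick of the entry edge leaves $v_1$ unmarked. An unmarked sensor always has correction $0$.

A {\it collision} is a tick of a link whose sensor $v_\ell$ is already marked. At every other tick, the true and ideal updates agree. Let $N(t)$ be the number of collisions in the network up to time $t$. It does not depend on $\x(0)$.

On each wire, the ratio of the link rate to the entry rate is $1/(8\rho a)\le\frac14$. The marks on different wires are driven by disjoint sets of clocks. So Lemma~\ref{l:marks} gives
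\begin{equation}\label{e:N}
\E\,2^{N(t)}\le e^{4Ft}.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{t:main}:}
A true link update multiplies $\|\x-\mu\one\|_1$ by at most $1+2\alpha\le2n$. So it multiplies $V$ by at most $2n\Gamma^2$. Put $\Delta=4nR\Gamma^2$, so that $\log\Delta=O(\log^2n)$.

Consider $\Delta^{-N(t)}V(\x(t))$ along the {\it true} process. Let $A_e$ and $A'_e$ be the ideal and true updates of an edge $e$. If $e$ is a link whose wire sensor is marked, its contribution to the drift is $\Delta^{-N}$ times
$$\lambda_e\Big(\frac{V(A'_e\x)}{\Delta}-V(\x)\Big)\le\lambda_e\big(V(A_e\x)-V(\x)\big)+\frac{\lambda_e}{2R}V(\x),$$
where we used $V(A_e\x)\ge0$. Every other edge contributes what it does in the ideal process. By (C2), the total drift is at most $-\frac12\Delta^{-N}V$. Hence
$$\E\big[\Delta^{-N(t)}V(\x(t))\big]\le e^{-t/2}V(\x(0)).$$

Let $\Phi(t)$ be the $n\times n$ matrix that takes the initial values of the sensors to their values at time $t$. Let $J$ be the matrix with all entries $1/n$. Adding samples and corrections together does not increase the $\ell_1$ norm, and $\|\Phi(t)-J\|$ is at most the sum of the $\ell_1$ norms of its columns. Applying the last inequality to each $\x(0)=\e_i$ gives
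$$\E\big[\Delta^{-N(t)}\|\Phi(t)-J\|\big]\le2n\Gamma^2e^{-t/2}\le\Delta e^{-t/2}.$$

By Markov's inequality, $\Delta^{-N(t)}\|\Phi(t)-J\|\le e^{-t/4}$ except with probability $\Delta e^{-t/4}$. By (\ref{e:N}) and (\ref{e:F}), $\Delta^{N(t)}\le e^{t/8}$ except with probability
$$\exp\Big(4Ft-\frac{t\log2}{8\log\Delta}\Big)\le\exp\Big(-\frac{t}{20\log\Delta}\Big).$$
Outside these two events, $\|\Phi(t)-J\|\le e^{-t/8}$. So a time $T=O(\log\Delta\,\log\frac1{\epsilon\delta})$ suffices, and (\ref{e:R}) gives the stated cost.\done

\section{A Lower Bound for Moments}

We prove Theorem~\ref{t:lower}. Put $w_e=\lambda_e\alpha_e$ and $\Lap=\sum_ew_e\bb_e\bb_e^T$, so that $\E\,\x(t)=e^{-t\Lap}\x(0)$. By (\ref{e:moment}) and Jensen's inequality, all eigenvalues of the symmetric matrix $\Lap$ on vectors of mean zero are at least $(\log2)/T$. In particular $\Lap$ is positive semidefinite.

Let $\mathbf f$ be the vector of first coordinates of the sensors, minus its mean. W.h.p.\ $\|\mathbf f\|^2\ge n/20$, and the largest degree is $d=O(\log n)$. Since $\mathbf f^T\Lap\mathbf f\le r^2\sum_e|w_e|$, we get
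\begin{equation}\label{e:cond}
T\sum_e|w_e|=\Omega(n^2/\log n).
\end{equation}

A convex protocol never increases the norm. If it $(\frac14,\frac18)$-averages, it therefore satisfies (\ref{e:moment}) with $p=2$. It also has $R\ge\sum_e|w_e|$. This proves the second statement, by what is essentially the spectral argument of \cite{Boyd}.

For the first statement we must show that large coefficients contribute little to (\ref{e:cond}). Iterating (\ref{e:moment}) shows that $\int_0^\infty\E\|\x(t)\|^p\,dt<\infty$ for every $\x(0)$ of mean zero. Let $s_e$ be the sum of $|w_f|$ over the edges $f$ that meet $e$, including $e$ itself. Lemma~\ref{l:edge} shows that
$$|w_e|\,|\alpha_e|^{p-1}\le80\cdot2^ps_e\qquad\mbox{whenever }|\alpha_e|\ge3.$$
Put $\alpha^*=\max\{3,(320\cdot2^pd)^{1/(p-1)}\}$. An edge with $|\alpha_e|\ge\alpha^*$ has $|w_e|\le s_e/(4d)$. Since $\sum_es_e\le2d\sum_e|w_e|$, such edges carry at most half of $\sum_e|w_e|$. Every other edge has $\lambda_e\ge|w_e|/\alpha^*$. Hence $R\ge\sum_e|w_e|/(2\alpha^*)$, and (\ref{e:cond}) completes the proof.\done

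\section{Partners Chosen by Random Walks}

We prove Theorem~\ref{t:walk}. The upper bound uses a moment of order slightly above $1$, a device familiar from multiplicative cascades \cite{KP}, together with the martingale estimate of von Bahr and Esseen \cite{vBE}.

We use two standard identities \cite{LP}, in which $+$ denotes the pseudoinverse. The expected hitting time of $v$ from a uniform node is $n(I-P)^+_{vv}$. The commute time between $u$ and $v$ is $n\,\bb_{uv}^T(I-P)^+\bb_{uv}$.

By the first identity, $\mathrm{tr}(I-P)^+\le H$. So $H\ge n-1$, and the spectral gap of $P$ is at least $1/H$. The terms of $\sum_{t\ge0}(P^t_{vv}-\frac1n)=(I-P)^+_{vv}$ are nonnegative and nonincreasing, and $P^t-J$ is positive semidefinite. Hence every entry of $P^t$ is at most $\frac1n+\frac{H}{nt}$.

\subsection{The protocol}

Put $\kappa=\lceil\log_2n\rceil$, $\theta=L/\log n$ and $p=1+\theta$. For $0\le k\le\kappa$, put $w_k=2^{-\theta k}$ and
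$$t_k=\lceil2^k\hat H/n\rceil,\qquad\alpha_k=2^ke^{-3L},\qquad\lambda_k=w_k/(2\alpha_k).$$
Since $t_k\le3\cdot2^k\hat H/n$, the cost per unit time is at most $3(\kappa+1)e^{3L}\hat H$.

Let $Q_k=P^{t_k}$. Its entries are at most $3\cdot2^{-k}$, and $Q_\kappa$ has norm at most $1/e$ on vectors of mean zero. We have $\E\,\x(t)=e^{-t\Lap}\x(0)$, where now $\Lap=\sum_kw_k(I-Q_k)$.

\begin{observation}\label{o:phi}
$\displaystyle\phi(t):=\max_{i,j}\|e^{-t\Lap}\bb_{ij}\|_p^p\le45\sum_{k=0}^\kappa w_ke^{-w_kt/2}.$
\end{observation}
\pf Write $e^{-t\Lap}=\E\prod_kQ_k^{N_k}$, where the $N_k$ are independent Poisson variables with means $w_kt$. By convexity it suffices to bound the expectation of $Y=\|\prod_kQ_k^{N_k}\bb_{ij}\|_p^p$. The $Q_k$ commute and are contractions in every $\ell_q$ norm. Let $k$ be the largest index with $N_k>0$, or $-1$ if there is none.

A given value $k<\kappa$ has probability at most $e^{-w_{k+1}t}$. In that case the inequality $\|\cdot\|_p^p\le\|\cdot\|_1\|\cdot\|_\infty^\theta$ gives $Y\le2(3\cdot2^{-k})^\theta\le12w_{k+1}$.

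If $k=\kappa$, we use $\|Q_\kappa\bb_{ij}\|^2\le6/n$ and $\|\cdot\|_p^p\le n^{1-p/2}\|\cdot\|^p$. They give $Y\le6n^{-\theta}e^{1-N_\kappa}\le33w_\kappa e^{-N_\kappa}$. Finally, $\E\,e^{-N_\kappa}\le e^{-w_\kappa t/2}$.\done

Let $u(t)=\E\|\x(t)\|_p^p$. For fixed $t$, the process $s\mapsto e^{-(t-s)\Lap}\x(s)$ is a martingale. It jumps by $-\alpha_k(x_i-x_j)e^{-(t-s)\Lap}\bb_{ij}$ at rate $\lambda_k(Q_k)_{ij}$. For $1<p\le2$, the H\"older continuity of the derivative of $|\xi|^p$ gives
$$|\xi+\eta|^p\le|\xi|^p+p\,\mathrm{sgn}(\xi)|\xi|^{p-1}\eta+2|\eta|^p.$$
Apply this to each coordinate of each jump. The linear terms cancel against the motion of the martingale between jumps. Moreover
$$\sum_{i,j}(Q_k)_{ij}|x_i-x_j|^p\le4\|\x\|_p^p\qquad\mbox{and}\qquad\lambda_k\alpha_k^p=\frac{e^{-3L\theta}}2=\frac1{2\log^3n}.$$
It follows that
$$u(t)\le\|e^{-t\Lap}\x(0)\|_p^p+\frac{4(\kappa+1)}{\log^3n}\int_0^t\phi(t-s)u(s)\,ds.$$

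Put $\gamma=w_\kappa/4\ge e^{-L}/8$. The first term is at most $ne^{-\gamma t}\|\x(0)\|^p$. By Observation~\ref{o:phi}, $\int_0^\infty e^{\gamma t}\phi(t)\,dt\le180(\kappa+1)$. Since $720(\kappa+1)^2\le\frac12\log^3n$, taking the supremum of $e^{\gamma t}u(t)$ over a bounded interval yields
$$u(t)\le2ne^{-\gamma t}\|\x(0)\|^p.$$
As $\|\cdot\|\le\|\cdot\|_p$, Markov's inequality shows that the protocol $(\epsilon,\delta)$-averages at time $\gamma^{-1}\log\frac{2n}{\epsilon^2\delta}$. This proves the upper bound.

On $G(n,r)$, the representatives of all cells form a grid to which every other sensor is adjacent, and $P_{ij}=\Omega(1/\log n)$ on every edge. The commute time identity then gives $H=O(n\log^2n)$ w.h.p. Taking $\hat H=n\log^3n$, the cost is $n^{1+o(1)}\log\frac1{\epsilon\delta}$.

\subsection{Optimality}

Take any walk protocol, and let $C=2\sum_k\lambda_kt_k$ be its cost per node and unit time. Distinct pairs of nodes make exchanges according to independent Poisson processes. Regard the rates of these processes as conductances. Their Laplacian is
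$$2\sum_k\lambda_k(I-P^{t_k})\preceq C(I-P).$$
Let $u,v$ be a pair with hitting time $H$. By the commute time identity, the effective resistance between them is at least $H/(nC)$.

Lyons, Pemantle and Peres \cite{LPP} proved that, when edges have independent exponential passage times whose rates are the conductances, the expected first-passage time between two nodes is at least their effective resistance. So the expected time until a chronological chain of exchanges leads from $u$ to $v$ is at least $H/(nC)$.

Start from the values $\e_u$. Until there is such a chain, $x_v=0$ and the error is at least $1/n$. If the protocol $(\epsilon,\delta)$-averages at time $T$ with $\epsilon<1/n$, each interval of length $T$ therefore contains such a chain with probability at least $\frac12$. Disjoint intervals are independent, so the expected time is at most $2T$. Hence $nCT\ge H/2$.\done

\section{Concluding Remarks}

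Affine combinations accelerate gossip even when they are the only tool added to the nearest-neighbor model. Our protocol tolerates rare amplifications that are large enough to dominate the moments of the error. By Theorem~\ref{t:lower}, any neighbor protocol with a polynomial gain must likewise fail to contract, at the same cost, every fixed moment of order above $1$. The results are asymptotic, and the factors $e^{O(L)}$ are too large for the protocols to be practical as they stand.

\section{Future Directions}

The best exponent for neighbor protocols on $G(n,r)$ lies between $1$ and $3/2$. A superlinear lower bound would have to control the typical behavior of a product of random matrices without passing through its moments. It is also open whether a polynomial gain is possible when all edges have the same rate.

\appendix
\section{Appendix}

We use the following fact twice. Let $f$ be a seminorm such that $W(\x)=\E_\x\int_0^\infty f(\x(t))\,dt$ is finite. Then $W$ is a seminorm, and conditioning on the first tick gives
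\begin{equation}\label{e:W}
\G W=-f,\qquad W\ge f/(\mbox{total rate}).
\end{equation}

\begin{lemma}\label{l:leaf}
Consider a connected graph with $M\ge3$ nodes, at most $2M$ edges and at most $B$ terminals, whose effective resistances are at most $\varrho\ge1$. Give every edge coefficient $\frac12$ and rate $\tau\ge26BM\varrho\log M$. Then this unit has a $2M\tau$-certificate.
\end{lemma}
\pf First let all rates be $1$. Let $\Lap$ be the Laplacian of the graph. The vector $\e_i-\one/M$ is an average of the vectors $\bb_{ij}$, so $\Lap^+_{ii}\le\varrho$. Taking the trace, the spectral gap is at least $1/(M\varrho)$.

Let $f=D+\|\x-\mu\one\|_1$, and start from $\e_i$. Then $\x(t)$ is a probability vector and $\mu=1/M$. We have $\G\|\x-\mu\one\|^2=-\frac12\x^T\Lap\x$ and $f\le2M\|\x-\mu\one\|$. Hence $\E f(\x(t))\le2Me^{-t/(4M\varrho)}$. The integral of this beyond $T_0=4M\varrho\log M$ is $8M\varrho$.

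For $t\le T_0$ we use $\|\x-\mu\one\|_1\le2$. The matrix $\Pi_t=e^{-t\Lap/2}-\one\one^T/M$ is positive semidefinite, so for each terminal $z$,
$$\E|x_z(t)-\mu|\le\frac2M+(\Pi_t)_{zi}\le\frac2M+\frac{(\Pi_t)_{zz}+(\Pi_t)_{ii}}2 .$$
Also $\int_0^\infty(\Pi_t)_{zz}\,dt=2\Lap^+_{zz}\le2\varrho$. Bounding the maximum in $D$ by a sum,
$$W(\e_i)\le8M\varrho+2T_0+B(2T_0+2M\varrho)\le\tau .$$
Since $W(\one)=0$, it follows that $W(\x)\le\tau\|\x-\mu\one\|_1$.

Put $V=W/\tau$. With all rates equal to $\tau$, (\ref{e:W}) gives $\G V=-f\le-V-D$ and $V\ge f/(2M\tau)$. All three conditions follow.\done

For a wire with entry rate $a$ and inner rates $a\ell$, define an operator on $\mathbb R^\ell$ by
$$(\A f)_i=a\ell\sum_{1\le i'\le\ell,\ |i'-i|=1}(f_{i'}-f_i)\ -\ af_1\,1_{\{i=1\}}.$$
It is the generator of the motion of one value until that value leaves the wire. For $1\le j\le\ell$, put $\psi^j_i=1+(\min(i,j)-1)/\ell$. Direct substitution gives $\A\psi^j=-a\e_j$. The vector $\psi^1$ is constant. Write $\psi=\psi^\ell$ and $\chi=\frac1\ell\sum_j\psi^j$. Then
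\begin{equation}\label{e:psi}
\A1=-a\e_1,\qquad\A\psi=-a\e_\ell,\qquad\A\chi\equiv-a/\ell,\qquad\psi_1=\chi_1=1,\qquad1\le\psi_i,\chi_i\le2 .
\end{equation}

\begin{lemma}\label{l:extend}
Suppose that a unit of mass $M$ has a $\Gamma$-certificate, and that $9\ell\le a\le M$. Then the extended unit has an $8M\Gamma$-certificate.
\end{lemma}
\pf Let $V$, $D$ and $\mu$ refer to the old unit, and let $z$ be the terminal on the entry edge. We define the new seminorm on states of the extended unit with mean zero, and extend it by invariance under adding $\one$. For such a state, $M|\mu|\le\|\y\|_1+\|\g\|_1$, where $\y$ and $\g$ are the samples and corrections of the new wire. Therefore
\begin{equation}\label{e:xz}
M|x_z|\le D+\|\y\|_1+\|\g\|_1 .
\end{equation}
Put $U=V+U_g+U_y$, where
$$U_g=\sum_i(1+\chi_i)|g_i|\le3\|\g\|_1,\qquad U_y=\sum_i\Big(1+\frac Ma(\psi_i+\chi_i)\Big)|y_i|\le\frac{5M}{a}\|\y\|_1 .$$

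We compute the drift before the final multiplication by $8$. For any weights $f_i$,
$$\G\sum_if_i|g_i|=\sum_i(\A f)_i|g_i|,\qquad\G\sum_if_i|y_i|=\sum_i(\A f)_i|y_i|+af_1|x_z| .$$
The entry edge adds $(y_1+g_1-x_z)\e_z$ to the state of the old unit. By (C2), (C3) and (\ref{e:psi}),
\begin{align*}
\G V&\le-4V-4D+a(|x_z|+|y_1|+|g_1|),\\
\G U_g&=-a|g_1|-\frac a\ell\|\g\|_1,\\
\G U_y&=-a|y_1|-M|y_\ell|-\frac M\ell\|\y\|_1+(a+2M)|x_z| .
\end{align*}
In the sum, the coefficient of $|x_z|$ is at most $4M$. By (\ref{e:xz}) and $9\ell\le a\le M$,
$$\G U\le-4V-\Big(\frac a\ell-4\Big)\|\g\|_1-\Big(\frac M\ell-4\Big)\|\y\|_1-M|y_\ell|\le-U-M|y_\ell| .$$
The new mass is $M+\ell\le2M$. So once the rates are multiplied by $8$, $V'=U/4$ satisfies (C2).

At the new port, the vector $\uu-\one/(M+\ell)$ has $V=0$, $U_g\le3$ and $U_y\le5\ell/a\le1$. This gives (C3). Finally, for states of mean zero,
$$\|\x\|_1\le\Gamma V+2\|\y\|_1+2\|\g\|_1\le2\Gamma U\qquad\mbox{and}\qquad U\le5M\Gamma\|\x\|_1,$$
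which gives (C1).\done

\begin{lemma}\label{l:join}
Suppose that the $B$ units being joined have $\Gamma$-certificates, and that their masses $M_j$ lie in $[m,2m]$, where $m=\min_jM_j$. Then the joined unit has a $100\Lambda B\Gamma$-certificate.
\end{lemma}
\pf Again we work with states of mean zero. Let $V_j,D_j,\mu_j$ refer to unit $j$. Put $S_j=M_j\mu_j$, so that $\sum_jS_j=0$, and put
$$X=B|S_0|+\|S\|_1,\qquad D^*=BD_0+\sum_{j\ge1}D_j .$$
The links have coefficient $\alpha=m/2$, so $\alpha/M_j\in[\frac14,\frac12]$. In the ideal process, link $j$ moves an amount $q_j+\eta_j$ from a port of unit $0$ to the port of unit $j$. Here $q_j=\alpha(\mu_0-\mu_j)$, and the reading error satisfies $|\eta_j|\le(D_0+D_j)/2$. Hence
\begin{equation}\label{e:q}
\sum_{j\ge1}|q_j|\le X/2,\qquad\sum_{j\ge1}|\eta_j|\le D^*/2 .
\end{equation}

Consider first an auxiliary process on vectors $S$ of sum zero, in which each link moves exactly $q_j$ at rate $1$. Call its generator $\G^\circ$. Its update matrices are nonnegative with column sums $1$, so $\|S\|_1$ never increases. A tick of link $j$ lowers $Q=\sum_iM_i\mu_i^2$ by at least $\alpha(\mu_j-\mu_0)^2$. Thus
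$$\G^\circ Q\le-\frac14\sum_jM_j(\mu_j-\mu_0)^2\le-\frac Q4 .$$
Since $mQ\le\|S\|_1^2\le2BmQ$, we get
$$\E\|S(t)\|_1\le\min\{1,\sqrt{2B}\,e^{-t/8}\}\,\|S(0)\|_1 .$$
The integral of this minimum is $\Lambda$. By (\ref{e:W}), the seminorm $W(S)=\E\int_0^\infty\|S(t)\|_1\,dt$ satisfies $\|S\|_1/B\le W\le\Lambda\|S\|_1$ and $\G^\circ W=-\|S\|_1$. We also have $\G^\circ|S_0|\le-\frac{B-1}4|S_0|+\frac12\|S\|_1$. So $Z=|S_0|+2W$ satisfies
\begin{equation}\label{e:Z}
\G^\circ Z\le-X/8,\qquad Z\le3\Lambda\|S\|_1 .
\end{equation}

Now return to the ideal process, and put
$$U=\sum_jV_j+16Z\le\sum_jV_j+48\Lambda X.$$
Updates inside the $B$ units do not change $S$. By (C3), a tick of link $j$ raises $V_0+V_j$ by at most $2|q_j|+2|\eta_j|$. After that tick, $Z$ exceeds its value after the corresponding auxiliary update by at most $6\Lambda|\eta_j|$. By (C2), (\ref{e:q}) and (\ref{e:Z}),
\begin{align*}
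\G U&\le-\rho^2\sum_jV_j-\rho^2D^*+\rho(X+D^*)+16\rho\Big(-\frac X8+3\Lambda D^*\Big)\\
&=-\rho^2\sum_jV_j-\rho X-\rho(\rho-1-48\Lambda)D^*\\
&\le-U-200\Lambda(X+D^*).
\end{align*}
The joined unit has the ports of unit $0$, and mass at most $2BM_0$. So its function $D$ is at most $2B(D_0+|S_0|)\le2(D^*+X)$. Hence $V'=U/(100\Lambda)$ satisfies (C2).

The vector $\uu$ of a port, after its mean is subtracted, has $\sum_jV_j\le1$ and $\|S\|_1\le2$. So $U(\uu)\le1+96\Lambda$, which gives (C3). Finally,
$$\|\x\|_1\le\Gamma\sum_jV_j+\|S\|_1\le B\Gamma U\qquad\mbox{and}\qquad U\le(2\Gamma+48\Lambda)\|\x\|_1,$$
which gives (C1).\done

\begin{lemma}\label{l:marks}
Let a wire have entry rate $a'$, inner rates $a'\ell$ and link rate $\rho'\le a'/4$. Then the number $N(t)$ of its collisions satisfies $\E\,2^{N(t)}\le\exp(4t\rho'^2/a')$.
\end{lemma}
\pf Define $\A$ with $a'$ in place of $a$. Put $\sigma=2\rho'/a'\le\frac12$ and $f_i=1+\sigma\psi_i\in[1,2]$, and consider
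$$Y=2^N\prod_{v_i\ \rm marked}f_i .$$
The swaps, including the entry edge, contribute at most
$$Y\sum_{v_i\ \rm marked}\frac{\sigma(\A\psi)_i}{f_i}$$
to the drift of $Y$. Indeed, this expression is exact except on edges with two marked ends. Such an edge contributes $0$, while the expression counts $a'\ell\,Y(f_i/f_{i+1}+f_{i+1}/f_i-2)\ge0$.

If $v_\ell$ is marked, then by (\ref{e:psi}) the swaps contribute at most $-\sigma a'Y/2=-\rho'Y$, and the link contributes $\rho'Y$. If $v_\ell$ is unmarked, the swaps contribute at most $0$, and the link at most $2\sigma\rho'Y$. In both cases the drift is at most $(4\rho'^2/a')Y$. Since $Y(0)=1$ and $Y\ge2^N$, the lemma follows.\done

\begin{lemma}\label{l:edge}
Let $p>1$. Suppose that a neighbor protocol has $\Lap=\sum_fw_f\bb_f\bb_f^T\succeq0$, where $w_f=\lambda_f\alpha_f$, and that $\int_0^\infty\E\|\x(t)\|^p\,dt<\infty$ for every $\x(0)$ of mean zero. Then every edge $e$ with $|\alpha_e|\ge3$ satisfies
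$$\lambda_e|\alpha_e|^p\le80\cdot2^ps_e,\qquad\mbox{where }s_e=\sum_{f\cap e\ne\emptyset}|w_f| .$$
\end{lemma}
\pf Assume $\lambda_e>0$, and start from the unit vector $\beta=\bb_e/\sqrt2$. Let $\y(t)$ be the conditional expectation of $\x(t)$ given the tick times $T_1<T_2<\cdots$ of $e$. At these times $\y$ is multiplied by $A=I-2\alpha_e\beta\beta^T$. Between them it follows the flow $e^{-t\Lap'}$, where $\Lap'=\Lap-w_e\bb_e\bb_e^T$. By the compensation formula for a Poisson process and Jensen's inequality,
\begin{equation}\label{e:sum}
\sum_k\E\|\y(T_k)\|^p=\lambda_e\int_0^\infty\E\|A\y(t)\|^p\,dt<\infty .
\end{equation}

We have $\Lap'\succeq-2s_eI$ and $\|\Lap'\beta\|\le s_e$. So for $t\le t_0:=1/(40s_e)$,
$$\|e^{-t\Lap'}\|\le1.1,\qquad\|e^{-t\Lap'}\beta-\beta\|\le0.1 .$$

Call $\y$ {\it aligned} if $|\beta^T\y|\ge0.8\|\y\|$. Let $\y$ be aligned and let $t\le t_0$. Since $\Lap'$ is symmetric, $|\beta^Te^{-t\Lap'}\y|\ge0.7\|\y\|$. Since $|1-2\alpha_e|\ge|\alpha_e|$, the component of $Ae^{-t\Lap'}\y$ along $\beta$ has length at least $0.7|\alpha_e|\,\|\y\|\ge2.1\|\y\|$. Its orthogonal component has length at most $1.1\|\y\|$. So this vector is again aligned, and its norm is at least $\frac12|\alpha_e|\,\|\y\|$.

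The waiting times of $e$ are independent. Each is at most $t_0$ with probability at least $\lambda_et_0/2$, because $\lambda_et_0\le1$. Hence
$$\E\|\y(T_k)\|^p\ge\left(\frac{|\alpha_e|^p}{2^p}\cdot\frac{\lambda_e}{80s_e}\right)^k .$$
By (\ref{e:sum}), the quantity in parentheses is less than $1$.\done

\end{document}
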